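# Exact convergence orders of inexact Levenberg-Marquardt methods and the Radon-Hurwitz numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Tang estimated the convergence order of inexact Levenberg-Marquardt (LM) methods whose parameter has size $\|F\|^\alpha$ and whose residual tolerance has size $\|F\|^{\alpha+\theta}$. We study how far their estimate can be improved for an individual system. We take full steps, and we assume that the system is $C^2$ and has a local error bound at a solution where the Jacobian has rank $r\ge1$ and corank $m\ge1$. "Almost every" refers to the second derivative at that solution.

For $2<\alpha<4$, the exponent $\min\{4-\alpha,2\theta\}$ in their one-step estimate is optimal for almost every system if $r$ exceeds the Radon-Hurwitz number $\rho(m)$. If $r\le\rho(m)$, it improves to $\min\{2,2(\alpha+\theta-2)\}$ on a nonempty open set of systems.

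Whole sequences depend on another integer, the depth $\nu$, which is less than $\min\{r,m\}$ for almost every system. Suppose that $\alpha>2$ and $(\alpha+\theta-2)^{\nu+2}\le\theta<1$, and put $q=2[\theta^\nu(\alpha+\theta-2)]^{1/(\nu+1)}$. For almost every system, the worst-case R-order is exactly $q$ if $q>1$, and local convergence fails if $q<1$. In particular, one member of the family converges locally for almost every such system in at most seven unknowns, but fails on an open set of systems in eight.

**Keywords:** nonlinear equations; inexact Levenberg-Marquardt method; local error bound; exact convergence order; Radon-Hurwitz number

**Mathematics Subject Classification:** 65H10, 65K05

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have Jacobian $J$, and let $X^*$ be the solution set of
$$F(x)=0. \tag{1.1}$$
The Levenberg-Marquardt (LM) method can converge fast even when the solutions are not isolated. Yamashita and Fukushima [15] and Fan and Yuan [8] obtained quadratic convergence from a local error bound.

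An inexact LM method moves from $x\notin X^*$ to $x+d$, where
$$(J^TJ+\mu I)d=-J^TF+p \tag{1.2}$$
and $p$ is the residual of the linear solver. The effect of $p$ was analyzed by Dan, Yamashita and Fukushima [6], Fischer, Shukla and Wang [9], and Fan and Pan [7]. Wang and Fan [14] treated Hölderian assumptions. Zhao and Tang [16] extended this work to the family
$$\mu=\sigma\|F\|^\alpha+(1-\sigma)\|J^TF\|^\alpha,\qquad \|p\|\le\tau\|F\|^{\alpha+\theta}+(1-\tau)\|J^TF\|^{\alpha+\theta}, \tag{1.3}$$
with $\sigma,\tau\in[0,1]$ and $\alpha,\theta>0$. Their local analysis states the second relation as an equality, but uses only the inequality, and their algorithm imposes an inequality.

We call a step satisfying (1.2) and (1.3) *admissible*. An admissible sequence takes such steps, and stops if it reaches $X^*$. For a Lipschitz Jacobian, a local error bound and $\alpha<4$, the estimate behind [16, Corollary 2.1] is
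$$\operatorname{dist}(x+d,X^*)=O(\operatorname{dist}(x,X^*)^h),\qquad h=\min\{2,\,1+\alpha,\,\alpha+\theta,\,4-\alpha,\,2\theta\}. \tag{1.4}$$
The term $4-\alpha$ also appears for the exact method in [3], and for a relative residual test in the more recent paper [13].

These results are guarantees for a whole class of systems. A bad example could show that (1.4) is sharp for the class, but would leave open whether it describes a typical system. We answer that question in two ways.

First, we find the best exponent in (1.4), up to quadratic order, for almost every $C^2$ system with a singular solution and an error bound. Put
$$\beta=\theta+\max\{\alpha-2,0\},\qquad \hat h=\min\{2,\,1+\alpha,\,\alpha+\theta,\,2\beta\}. \tag{1.5}$$
Then $\hat h=h$ for $\alpha\le2$, and $\hat h>h$ for $2<\alpha<4$. For $\alpha<4$ the best exponent is almost always $h$ or $\hat h$. Adams' theorem on vector fields on spheres [1, 2] determines the dimensions in which the improvement occurs on an open set.

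Second, we study infinite sequences when $\alpha>2$ and $\alpha+\theta<3$. For almost every system, only boundedly many steps of exponent $h$ can occur in a row. The residuals can nevertheless produce such runs again and again. This gives two-sided bounds for the worst-case R-order, which coincide on an explicit part of this parameter region.

Some ingredients are known. The manifold structure of $X^*$ under an error bound is due to Behling and Iusem [4]. The matrix $B(y)$ below is the one used in the study of Newton-type methods at singular solutions [10, 11]. Rebjock and Boumal [12] give an example of arbitrarily long Newton steps near nonisolated minimizers. To our knowledge, the Radon-Hurwitz criterion and the R-orders found here are new.

Section 2 treats single steps and Section 3 treats sequences. Section 4 gives examples, and Section 5 concludes.

## 2. The exact one-step order

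**Assumption 2.1.** (a) $F$ is $C^2$ near $x^*\in X^*$, and there is $\kappa>0$ such that $\kappa\operatorname{dist}(x,X^*)\le\|F(x)\|$ near $x^*$.

(b) The numbers $r=\operatorname{rank}J(x^*)$ and $m=n-r$ are positive.

This assumption holds throughout. The *one-step order* is the supremum of the numbers $a\le2$ for which
$$\operatorname{dist}(x+d,X^*)=O(\operatorname{dist}(x,X^*)^a)$$
uniformly over $x$ near $x^*$ and admissible $d$. Thus we do not distinguish orders above two. The method is *locally convergent* if, for each neighbourhood $U$ of $x^*$, all admissible sequences starting close enough to $x^*$ stay in $U$ and converge to a solution.

Translations of $x$ and orthogonal changes of $x$ and $F$ preserve (1.2) and (1.3). We may therefore assume
$$x^*=0,\quad x=(v,u),\quad F=(f,g),\quad f'(0)=(A,0),\quad g'(0)=0,$$
where $v,f\in\mathbb R^r$, $u,g\in\mathbb R^m$, and $A$ is invertible. The map $\Phi(x)=(f(x),u)$ is a local $C^2$ diffeomorphism. Set $G=g\circ\Phi^{-1}$, so that $G'(0)=0$.

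If $x$ is near $0$, $f(x)=0$, and $\bar x$ is a nearest solution, then
$$\kappa\|x-\bar x\|\le\|g(x)-g(\bar x)\|\le\tfrac\kappa2\|x-\bar x\|.$$
Hence $X^*=\{f=0\}$ locally, and $G(0,u)=0$. The quadratic Taylor term of $G(y,u)$ at $0$ thus has the form
$$B(y)u+R(y),$$
where $B:\mathbb R^r\to\mathbb R^{m\times m}$ is linear and $R:\mathbb R^r\to\mathbb R^m$ is quadratic. We also put
$$Q(w)=\tfrac12f''(0)[(0,w),(0,w)],\qquad w\in\mathbb R^m.$$
Up to an invertible linear factor, $Q$ is the second fundamental form of $X^*$ at $0$.

Every triple $(Q,B,R)$ occurs. Indeed, the polynomial system
$$f=v+Q(u),\qquad g=B(f)u+R(f) \tag{2.1}$$
has this triple and satisfies $\operatorname{dist}(x,X^*)\le\|f(x)\|$. A statement holds for *almost every system* if it holds whenever Assumption 2.1 is satisfied and the triple avoids a Lebesgue null set depending only on $r$ and $m$. An *open set of systems* is defined in the same way by an open set of triples.

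For $x\notin X^*$ near $0$, write
$$y=f(x),\quad t=\|y\|,\quad E=G_y(y,u),\quad S=G_u(y,u),\quad b=G(y,u)-Ey.$$
The symbols $O$, $o$ and $\asymp$ refer to $x\to0$, and $\asymp$ means that the ratio stays between positive constants. Since $G(0,u)=0$, Taylor's formula gives
$$E=o(1),\qquad S=B(y)+o(t),\qquad b=-R(y)+o(t^2). \tag{2.2}$$
Let $W=(W_1,W_2)=\Phi'(x)^{-1}$. Then $W\to\operatorname{diag}(A^{-1},I)$ and
$$JW=\begin{pmatrix}I&0\\E&S\end{pmatrix},\qquad F=JW_1y+\begin{pmatrix}0\\b\end{pmatrix}. \tag{2.3}$$
So the least singular value $s$ of $J$ is comparable to that of $S$. Also $W_1^TJ^TF=y+o(t)$, and hence
$$\operatorname{dist}(x,X^*)\asymp\|F\|\asymp\|J^TF\|\asymp t.$$
For all $\sigma$ and $\tau$, it follows that $\mu\asymp t^\alpha$ and that the tolerance in (1.3) is $\asymp t^{\alpha+\theta}$.

Any vector $d$ can be written as $d=W_1(e-y)+W_2w$, where $e=f(x)+f'(x)d$ and $w$ is the $u$-component of $d$. Then $F+Jd=(e,z)$ with $z=Ee+Sw+b$. Multiplying (1.2) by $W^T$ gives
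$$(I+E^TE)e+E^T(Sw+b)=W_1^T(p-\mu d),\qquad S^Tz=W_2^T(p-\mu d). \tag{2.4}$$
In particular,
$$e=O(\|p\|+t^\alpha\|d\|)+o(t^2+t\|d\|). \tag{2.5}$$
If also $d\to0$, then
$$f(x+d)=e+\tfrac12f''(0)[d,d]+o(\|d\|^2). \tag{2.6}$$

We call $B$ *elliptic* if $B(y)$ is invertible for every $y\ne0$. We write $\bar d$ for the exact step, that is, the step with $p=0$. Part (i) of the next lemma is the known estimate (1.4).

**Lemma 2.1.** *Let $d$ be admissible.*

(i) *If $\alpha<4$, then $\bar d=O(t+t^{2-\alpha/2})$, $d-\bar d=O(t^\theta)$ and $f(x+d)=O(t^h)$.*

(ii) *If $B$ is elliptic, then $d=O(t+t^\beta)$ and $f(x+d)=O(t^{\hat h})$ for every $\alpha>0$.*

*Proof.* Let $H=J^TJ+\mu I$. Then $\|H^{-1}J^TJ\|\le1$ and $\|H^{-1}J^T\|\le(s^2+\mu)^{-1/2}$. By (2.3),
$$\bar d=O\Big(t+\frac{t^2}{\sqrt{s^2+\mu}}\Big),\qquad \|d-\bar d\|\le\frac{\|p\|}{s^2+\mu}.$$
The bounds on the steps follow from $\mu\asymp t^\alpha$ and, in the elliptic case, from $s\asymp t$. In both cases $d\to0$, so (2.5) and (2.6) give
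$$f(x+d)=O(t^2+\|d\|^2+t^{\alpha+\theta}+t^\alpha\|d\|). \tag{2.7}$$
Substituting the bounds on $d$ finishes the proof. □

For lower bounds we need steps with a prescribed $u$-component. Define
$$D(x,w)=W_1(e-y)+W_2w,\qquad\text{where } e=-(I+E^TE)^{-1}E^T(Sw+b).$$

**Lemma 2.2.** (i) *If $x\to0$, $w\to0$ and $t=o(\|w\|)$, then*
$$f(x+D(x,w))=Q(w)+o(\|w\|^2).$$

(ii) *If $\beta<1$, there is $\varepsilon>0$ such that, for $x$ near $0$, the step $D(x,w)$ is admissible whenever $\|w\|\le\varepsilon t^\beta$, and also whenever $Sw=0$ and $\|w\|\le\varepsilon t^\theta$.*

*Proof.* In (i), we have $e=o(t\|w\|)$ and $D(x,w)=(0,w)+o(\|w\|)$, so (2.6) applies.

For (ii), the left side of the first equation in (2.4) vanishes, and $z=O(\|Sw\|+t^2)$. The residual of $D(x,w)$ therefore satisfies
$$p=O(t\|Sw\|+t^\alpha\|w\|+t^3+t^{1+\alpha}). \tag{2.8}$$
The condition $\beta<1$ implies $\alpha+\theta<3$ and $\theta<1$, so the last two terms are $o(t^{\alpha+\theta})$. In both stated cases the first two terms are $O(\varepsilon t^{\alpha+\theta})$, with a constant independent of $\varepsilon$. □

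The next lemma describes steps that are much longer than the distance to $X^*$.

**Lemma 2.3.** *Let $\alpha>2$. Take a sequence of points $x\to0$ and admissible steps $d\to0$ such that $t=o(\|d\|)$, $y/t\to\hat y$, and $d/\|d\|$ converges. Then the last limit has the form $(0,\hat w)$, and*
$$f(x+d)/\|d\|^2\to Q(\hat w).$$
*If in addition $p=o(t^2\|d\|)$, then $B(\hat y)\hat w=0$.*

*Proof.* By (2.5), $e=o(t\|d\|)$. Thus $d=(0,w)+o(\|d\|)$, and (2.6) gives the first two assertions. By (2.2), $S/t\to B(\hat y)$ and $z/(t\|d\|)\to B(\hat y)\hat w$. Divide the second equation in (2.4) by $t^2\|d\|$ and use $\mu=o(t^2)$. The limit is $B(\hat y)^TB(\hat y)\hat w=0$, so $B(\hat y)\hat w=0$. □

When $B$ is not elliptic, we use the following nondegeneracy condition.

**Condition (N).** There are unit vectors $y^\circ,y'\in\mathbb R^r$ and $w^\circ,z^\circ\in\mathbb R^m$ such that $B(y^\circ)$ has rank $m-1$, $B(y^\circ)w^\circ=B(y^\circ)^Tz^\circ=0$, and
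$$(z^\circ)^TB(y')w^\circ\ne0,\qquad (z^\circ)^TR(y^\circ)\ne0,\qquad Q(w^\circ)\ne0.$$

**Theorem 2.1.** *Let Assumption 2.1 hold.*

(i) *Suppose that $Q\neq0$, and that $\alpha\le2$ or $B$ is elliptic. Then the one-step order is $\hat h$.*

(ii) *If (N) holds and $2<\alpha<4$, the one-step order is $h=\min\{4-\alpha,2\theta\}$.*

(iii) *Let $\alpha\ge4$. If $B$ is elliptic, the method is locally convergent and the distances to $X^*$ decrease quadratically. If (N) holds, it is not locally convergent, even with exact steps.*

*Proof.* (i) By Lemma 2.1, the order is at least $\hat h$. Suppose that $\hat h<2$. At every $x\notin X^*$ near $0$ we exhibit an admissible step $d=o(1)$ with $\|f(x+d)\|\asymp t^{\hat h}$.

If $\hat h=2\beta$, fix a unit vector $w$ with $Q(w)\ne0$ and take $d=D(x,\varepsilon t^\beta w)$. Lemma 2.2 applies.

If $\hat h=1+\alpha$, take $d=\bar d=O(t)$. Then $e=o(t)$ by (2.5), so $W_1^T\bar d=-A^{-T}A^{-1}y+o(t)$. The first equation in (2.4) gives $\|e\|\asymp t^{1+\alpha}$, while $f(x+\bar d)=e+O(t^2)$.

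In the remaining case, $\hat h=\alpha+\theta$ and $\beta=\theta<1$. Take $d=D(x,0)+\varepsilon t^{\alpha+\theta}W_1\eta$ for a unit vector $\eta$. By (2.8), this step is admissible for small fixed $\varepsilon$. Moreover,
$$f(x+d)=\varepsilon t^{\alpha+\theta}\eta+O(t^2+t^{2(\alpha+\theta)}).$$

(ii) For now assume only (N) and $\alpha>2$. Put $\eta(\phi)=(y^\circ+\phi y')/\|y^\circ+\phi y'\|$. By (N) and Jacobi's formula, $\det B(\eta(\phi))$ has a simple zero at $\phi=0$. Fix a small $\delta>0$ and consider the arc
$$\{\Phi^{-1}(t\eta(\phi),0):|\phi|\le\delta\}.$$
For small $t$, (2.2) shows that $\det S$ has opposite signs at the endpoints. At both endpoints $s\ge c_\delta t>t^{\alpha/2}$ for some $c_\delta>0$. The arc therefore contains a point with $s=0$ and a point with $s=t^{\alpha/2}$. Letting $\delta\to0$, with $t$ small enough for each $\delta$, gives two sequences of points with $x\to0$ and $y/t\to y^\circ$.

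On the sequence with $s=t^{\alpha/2}$, choose unit vectors $\xi$ and $\psi=(\psi_1,\psi_2)$ with $J\xi=s\psi$ and $J^T\psi=s\xi$. By (2.3),
$$(\psi_1+E^T\psi_2,\;S^T\psi_2)=sW^T\xi=o(t).$$
After a choice of signs, it follows that $\psi\to(0,z^\circ)$. Hence
$$\psi^TF=s\,\xi^TW_1y+\psi_2^Tb=-t^2(z^\circ)^TR(y^\circ)+o(t^2),$$
and so
$$\|\bar d\|\ge|\xi^T\bar d|=\frac{s|\psi^TF|}{s^2+\mu}\asymp t^{2-\alpha/2}. \tag{2.9}$$

Now let $\alpha<4$. By Lemma 2.1, $\|\bar d\|\asymp t^{2-\alpha/2}$. Lemma 2.3 with $p=0$ shows that $\bar d/\|\bar d\|$ accumulates only at $(0,\pm w^\circ)$. Since $Q(w^\circ)\neq0$, it also gives $\|f(x+\bar d)\|\asymp t^{4-\alpha}$. This proves (ii) if $4-\alpha\le2\theta$.

If $2\theta<4-\alpha$, use the sequence with $s=0$. Choose unit vectors $w\in\ker S$ with $w\to w^\circ$. Since $JW_2w=0$, the step $d=\bar d+\varepsilon t^\theta W_2w$ has residual $\varepsilon\mu t^\theta W_2w$. It is admissible for small fixed $\varepsilon$. Here $\bar d=o(t^\theta)$ and $\theta<1$, so Lemma 2.3 gives $\|f(x+d)\|\asymp t^{2\theta}$.

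(iii) In the elliptic case, Lemma 2.1 gives $d=O(t)$ and $f(x+d)=O(t^2)$. Near $0$, each step at least halves $t$, so the total length of a sequence is $O(\|f(x_0)\|)$. Local convergence follows. Under (N), (2.9) gives points $x\to0$ whose exact steps do not tend to zero. □

Write $m=2^{4a+c}m'$ with $m'$ odd and $0\le c\le3$. The Radon-Hurwitz number of $m$ is $\rho(m)=8a+2^c$.

**Lemma 2.4.** [1, 2] *The largest dimension of a linear space of real $m\times m$ matrices whose nonzero members are all invertible is $\rho(m)$.*

**Corollary 2.1.** *Fix $r,m\ge1$, $2<\alpha<4$ and $\theta>0$.*

(i) *If $r>\rho(m)$, almost every system has one-step order $h$.*

(ii) *If $r\le\rho(m)$, almost every system has one-step order $h$ or $\hat h$. The value $\hat h>h$ occurs on a nonempty open set of systems.*

*For $\alpha\ge4$, the method is locally convergent on a nonempty open set of systems if $r\le\rho(m)$, and for almost no system if $r>\rho(m)$.*

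*Proof.* Ellipticity is an open condition. By Lemma 2.4, it is possible exactly when $r\le\rho(m)$. In view of Theorem 2.1, it remains to show that almost every triple has an elliptic $B$ or satisfies (N).

These triples form a semialgebraic set. A semialgebraic set with empty interior is null [5], so it suffices to prove density. If $r=1$, perturb $B(1)$ to an invertible matrix. If $r\ge2$ and $B(y^\circ)$ is singular for a unit vector $y^\circ$, choose a unit vector $y'\perp y^\circ$. Perturb $B(y^\circ)$ to have rank exactly $m-1$. Independent small perturbations of $B(y')$, $R$ and $Q$ then give the three inequalities in (N). □

## 3. The R-order of inexact LM sequences

In this section we assume
$$\alpha>2,\qquad \alpha+\theta<3. \tag{3.1}$$
Then $\theta<\beta=\alpha+\theta-2<1$, $h=2\theta$ and $\hat h=2\beta$. By Lemma 2.1 and (2.7), admissible steps satisfy
$$d=O(t^\theta),\qquad f(x+d)=O(t^2+\|d\|^2). \tag{3.2}$$
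We write $t_k=\|f(x_k)\|$. The R-order of a sequence $x_k\to x_\infty$ is
$$\liminf_{k\to\infty}\big|\log\|x_k-x_\infty\|\big|^{1/k},$$
and it is $\infty$ if the sequence stops at a solution.

By Lemma 2.2, a step in the tangent direction $w$ leads to a point where $f$ is nearly parallel to $Q(w)$. If $B(Q(w))$ is singular, its kernel may allow a longer step from that point. The following definition counts how often this can be repeated.

**Definition 3.1.** A *chain of length* $j\ge0$ consists of unit vectors $w_0,\dots,w_j\in\mathbb R^m$ and $y_1,\dots,y_j\in\mathbb R^r$ such that
$$Q(w_{i-1})\in\mathbb Ry_i,\qquad B(y_i)w_i=0\qquad(1\le i\le j).$$
The *depth* $\nu$ is the supremum of the lengths of chains. A chain is *regular* if $Q(w_i)\ne0$ for $0\le i\le j$ and the map
$$\Psi:(\mathbb S^{m-1})^{j+1}\to\mathbb R^{mj},\qquad \Psi(w_0,\dots,w_j)=\big(B(Q(w_{i-1}))w_i\big)_{i=1}^j,$$
has a surjective derivative at the chain. For $j=0$, the last requirement is void.

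**Lemma 3.1.** *For almost every $(Q,B)$, we have $\nu\le\min\{r,m\}-1$, and there is a regular chain of length $\nu$.*

*Proof.* We use the following dimension count [5]. Suppose that each member of an $N$-dimensional semialgebraic family of configurations imposes more than $N$ independent linear conditions on $(Q,B)$, and that these conditions depend semialgebraically on the member. Then almost no $(Q,B)$ admits such a configuration.

The values $Q(w_i)$ can be prescribed freely if the $w_i$ are linearly independent. The values $B(y_i)w_i$ can be prescribed freely if the tensors $y_i\otimes w_i$ are independent. A pair of unit vectors $(y,w)$ has $n-2$ degrees of freedom. Thus almost no $(Q,B)$ admits any of the following configurations.

(a) A pair with $B(y)w=0$ and $Q(w)=0$. The dimension is $n-2$, and there are $n$ conditions.

(b) A cycle of $l\ge1$ pairs with independent $w_i$, satisfying $B(y_i)w_i=0$ and $Q(w_i)\in\mathbb Ry_{i+1}$, with indices modulo $l$. The dimension is $l(n-2)$, and there are $l(n-1)$ conditions.

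(c) A chain of length $j\ge1$ in which $w_0,\dots,w_{j-1}$ are independent, $w_j$ lies in their span, and $y_j\ne\pm y_i$ for $i<j$. The dimension is at most $j(n-2)+j-1$, and there are $j(n-1)$ conditions. To check their independence, suppose that $y_j\otimes w_j=\sum_{i=1}^{j-1}c_i\,y_i\otimes w_i$. Some $c_i$ is nonzero. Contracting with the corresponding functional dual to $w_1,\dots,w_{j-1}$ gives $y_j=\pm y_i$, which is excluded.

(d) A list of $r$ pairs with independent $w_i$, satisfying $B(y_i)w_i=0$ for $1\le i\le r$ and $Q(w_{i-1})\in\mathbb Ry_i$ for $2\le i\le r$. The dimension is $r(n-2)$, and there are $rm+(r-1)^2=r(n-2)+1$ conditions.

Exclude all four cases. A shortest chain with dependent $w_0,\dots,w_j$ would be of type (c), or would have $y_j=\pm y_i$ for some $i<j$. In the second case, its pairs with indices $i,\dots,j-1$ would be of type (b). So the $w_i$ are independent in every chain, and $\nu\le m-1$. The absence of (d) gives $\nu\le r-1$.

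We next apply Sard's theorem twice, in its parametric form. First, for almost every $Q$, zero is a regular value of $Q|_{\mathbb S^{m-1}}$. Second, consider $\Psi$ as a function of $(Q,B,w_0,\dots,w_j)$ on the open set where the $w_i$ are independent and all $Q(w_i)\ne0$. It is a submersion there, because its derivative with respect to $B$ is already onto. Thus, for almost every $(Q,B)$, all zeros of $\Psi$ in this set are regular.

If $\nu=0$, any unit vector with $Q(w_0)\ne0$ is the required chain. Otherwise take a chain of length $\nu$. The absence of (a) gives $Q(w_i)\ne0$ for $i\ge1$. If $Q(w_0)=0$, then $Q|_{\mathbb S^{m-1}}$ is a submersion at $w_0$, so we can move $w_0$ to make $Q(w_0)$ a nonzero multiple of $y_1$. The result is again a chain. Its $w_i$ are therefore independent, and it is regular. □

We now turn a regular chain into actual iterates, starting at an arbitrary point near $x^*$.

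**Lemma 3.2.** *Assume (3.1), and suppose that there is a regular chain of length $j$. From every $x_0\notin X^*$ near $0$ there are $j+1$ consecutive admissible steps such that*
$$t_{j+1}\asymp t_0^{\,2\beta(2\theta)^j}. \tag{3.3}$$
*If $2\beta(2\theta)^j<1$, there is a neighbourhood $U$ of $0$ such that, from every point of $U\setminus X^*$, some admissible sequence leaves $U$.*

*Proof.* Let $K\subset(\mathbb S^{m-1})^{j+1}$ be a compact neighbourhood of the chain on which all $Q(w_i)\neq0$. Take $\varepsilon$ from Lemma 2.2. For $(w_0,\dots,w_j)\in K$, define
$$x_{i+1}=x_i+D(x_i,\ell_iw_i)\quad(0\le i\le j),$$
where $\ell_0=\varepsilon t_0^\beta$ and $\ell_i=\varepsilon t_i^\theta$ for $i\ge1$. These steps need not yet be admissible.

Apply Lemma 2.2(i) inductively. As $x_0\to0$, we obtain $x_{i+1}\to0$ and $f(x_{i+1})/\ell_i^2\to Q(w_i)$, uniformly on $K$. Thus $t_{i+1}\asymp\ell_i^2$. All the points are therefore well defined and depend continuously on $(w_0,\dots,w_j)$, and (3.3) holds.

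The first step is admissible by Lemma 2.2(ii). For the others it suffices to arrange $S(x_i)w_i=0$ for $1\le i\le j$. By (2.2), the continuous maps
$$\Psi_{x_0}(w_0,\dots,w_j)=\big(\ell_{i-1}^{-2}S(x_i)w_i\big)_{i=1}^j$$
converge to $\Psi$ uniformly on $K$. By regularity, $\Psi$ has a continuous right inverse $\iota$, with values in $K$, on a small closed ball centred at $0\in\mathbb R^{mj}$. For $x_0$ near $0$, the map $\zeta\mapsto\zeta-\Psi_{x_0}(\iota(\zeta))$ sends this ball into itself. Brouwer's theorem gives a zero of $\Psi_{x_0}$, and there all the steps are admissible.

Finally, let the exponent in (3.3) be less than one. Then $t_{j+1}\ge2t_0$ for $x_0$ in a small bounded neighbourhood $U$. Repeating the construction must lead out of $U$. □

For a constant $\Lambda\geq1$, call a step *short* if $\|d\|\le\Lambda t$, *long* if $\|d\|>\Lambda t^\beta$, and *medium* otherwise.

**Lemma 3.3.** *Assume (3.1) and $\nu<\infty$. There are $\Lambda$ and a neighbourhood $U$ of $0$ such that, among admissible steps taken at points of $U$, a medium or long step is never followed by $\nu+1$ consecutive long steps.*

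*Proof.* Otherwise, letting $\Lambda\to\infty$ and shrinking $U$, we find admissible segments $x_0,\dots,x_{\nu+1}\to0$ with
$$\|d_0\|/t_0\to\infty,\qquad \|d_i\|/t_i^\beta\to\infty\quad(1\le i\le\nu+1).$$
By (3.2), Lemma 2.3 applies to each step. Along a subsequence, $d_i/\|d_i\|\to(0,w_i)$ and $f(x_i)/t_i\to y_i$.

Let $i\ge1$. Since $f(x_i)/\|d_{i-1}\|^2\to Q(w_{i-1})$, we have $Q(w_{i-1})\in\mathbb Ry_i$. Since $p_i=O(t_i^{2+\beta})=o(t_i^2\|d_i\|)$, we also have $B(y_i)w_i=0$. This is a chain of length $\nu+1$, a contradiction. □

**Theorem 3.1.** *Let Assumption 2.1 and (3.1) hold. Suppose that $\nu<\infty$ and that there is a regular chain of length $\nu$, as is true for almost every system. Put*
$$q=2(\theta^\nu\beta)^{1/(\nu+1)},\qquad q'=\min\big\{q,\;2\theta^{(\nu+1)/(\nu+2)}\big\}.$$

(i) *If $q'>1$, the method is locally convergent, and every admissible sequence starting near $x^*$ has R-order at least $q'$. From every $x_0\notin X^*$ near $x^*$, some admissible sequence has R-order at most $q$.*

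(ii) *If $q<1$, the method is not locally convergent.*

(iii) *If $\beta^{\nu+2}\le\theta$, then $q'=q$. In this case the worst-case R-order is exactly $q$ whenever $q>1$.*

*Proof.* (i) Take $\Lambda$ and a small $U$ as in Lemma 3.3. Set $a_k=2$, $2\beta$ or $2\theta$ according as step $k$ is short, medium or long. Put $L_k=-\log t_k$. As long as the sequence stays in $U\setminus X^*$, (3.2) gives
$$L_{k+1}\ge a_kL_k-C \tag{3.4}$$
with a fixed $C>0$.

Split the first $k$ steps into an initial run of long steps and a series of blocks. Each block consists of a short or medium step and the long steps that follow it. By Lemma 3.3, the initial run has at most $\nu+1$ steps. A block contains at most $\nu$ long steps if it begins with a medium step, and at most $\nu+1$ if it begins with a short one.

By the definition of $q'$,
$$2\beta(2\theta)^\nu\ge(q')^{\nu+1},\qquad 2(2\theta)^{\nu+1}\ge(q')^{\nu+2},\qquad 2\theta<q'.$$
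So the product of the $a_i$ over any block of length $l$ is at least $(q')^l$. Therefore
$$P_k:=a_0\cdots a_{k-1}\ge c_0(q')^k,\qquad c_0=(2\theta/q')^{\nu+1}.$$
Divide (3.4) by $P_{k+1}$ and sum. For $t_0$ small enough, this yields
$$L_k\ge P_k\Big(L_0-\frac{C}{c_0(q'-1)}\Big)\ge\frac{c_0}2(q')^kL_0.$$
By (3.2), $\|d_k\|=O\big(t_0^{\theta c_0(q')^k/2}\big)$. The sum of these bounds over $k$ tends to zero with $t_0$. By induction, the sequence stays in $U$, and in any smaller prescribed neighbourhood, if $x_0$ is close enough to $0$. It converges to a solution, and summing the tail shows that its R-order is at least $q'$.

We may now apply Lemma 3.2 with $j=\nu$ indefinitely. For $k$ divisible by $\nu+1$, the resulting sequence satisfies $L_{k+\nu+1}\le q^{\nu+1}L_k+C'$. Since $q>1$, we get $L_k=O(q^k)$ for those $k$. As $\|x_k-x_\infty\|\ge\operatorname{dist}(x_k,X^*)\asymp t_k$, its R-order is at most $q$.

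(ii) This follows from Lemma 3.2, since $q^{\nu+1}=2\beta(2\theta)^\nu$.

(iii) Raising to the power $(\nu+1)(\nu+2)$ shows that $q\le2\theta^{(\nu+1)/(\nu+2)}$ is equivalent to $\beta^{\nu+2}\le\theta$. □

Note that $q'>h$ and $q^{\nu+1}=h^\nu\hat h$. Under the conditions of part (iii), the exact R-order is thus a weighted geometric mean of the two one-step orders of Section 2.

## 4. Examples

All examples have the form (2.1), so they satisfy Assumption 2.1.

**Example 4.1.** Let $v,u$ be real numbers, complex numbers, quaternions or octonions, and let
$$F(v,u)=\big(v+u^2,\;(v+u^2)u\big).$$
Here $r=m\in\{1,2,4,8\}$, $Q(w)=w^2$ and $B(y)w=yw$, so $B$ is elliptic. The distances to $X^*$ decrease quadratically whenever $\alpha\ge2$ and $\alpha+\theta\ge3$. For $\alpha=3$ and $\theta=0.1$, formula (1.4) gives only the exponent $0.2$.

**Example 4.2.** If $m$ is odd, then $\rho(m)=1$. So for $2<\alpha<4$, (1.4) is optimal for almost every system with a curve of solutions in $\mathbb R^n$, $n\ge3$. One explicit system is
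$$F(v_1,v_2,u)=\big(v_1,\;v_2+u^2,\;(v_2+u^2)u+v_1^2\big).$$
It satisfies (N) with $y^\circ=(1,0)$ and $y'=(0,1)$. On the other hand, $B(Q(\pm1))=1$, so its depth is zero. If $\alpha>2$, $\beta>1/2$ and $\beta^2\le\theta<1$, its one-step order is $2\theta$ and its worst-case R-order is $2\beta$.

Every depth occurs on a set of positive measure in a suitable dimension.

**Proposition 4.1.** *Let $r=m=k$. The pairs $(Q,B)$ with a regular chain of length $k-1$ form a nonempty open set. Almost all of them have depth $k-1$.*

*Proof.* Openness follows from the implicit function theorem, and the last assertion follows from Lemma 3.1.

For existence, let $\mathbf e_0,\dots,\mathbf e_{k-1}$ be the standard basis, let $\mathbf 1$ be their sum, and put $\gamma(\lambda)=(1,\lambda,\dots,\lambda^{k-1})^T$. Define
$$Q(w)=(\mathbf 1^Tw)\,w,\qquad B(\mathbf e_a)\mathbf e_c=\begin{cases}\gamma(a+c),&a\ge c,\\0,&a<c.\end{cases}$$
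Then $w_i=\mathbf e_i$ and $y_i=\mathbf e_{i-1}$ form a chain of length $k-1$ with all $Q(w_i)\ne0$.

For tangent variations $\sum_{a\ne i}\delta_{i,a}\mathbf e_a$ of the $w_i$, the variation of the $i$th component of $\Psi$ is
$$\sum_{a=i}^{k-1}\delta_{i-1,a}\,\gamma(a+i)+\sum_{a=0}^{i-1}\delta_{i,a}\,\gamma(a+i-1).$$
Different components involve disjoint sets of unknowns. Within one component, the $k$ arguments of $\gamma$ are distinct, so the vectors form a Vandermonde basis. Hence the derivative is onto. □

**Corollary 4.1.** *Let $\alpha=2.2$ and $\theta=0.45$, with any $\sigma,\tau\in[0,1]$. Under Assumption 2.1, the method is locally convergent with R-order greater than one for almost every system with $n\le7$. It is not locally convergent on a nonempty open set of systems with $n=8$.*

*Proof.* Here $\beta=0.65$ and $\beta^2\le\theta$. Thus $q'=q$ for every depth, and $q^{\nu+1}=1.3\cdot0.9^\nu$.

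If $n\le7$, Lemma 3.1 gives $\nu\le2$ for almost every system. Since $1.3\cdot0.9^2=1.053>1$, Theorem 3.1 applies.

For $r=m=4$, Proposition 4.1 gives an open set of systems with a regular chain of length three. Since $1.3\cdot0.9^3=0.9477<1$, Lemma 3.2 applies. □

For these parameters, (1.4) gives $h=0.9$ in every dimension.

## 5. Conclusions

Under Assumption 2.1 and for $2<\alpha<4$, the one-step exponent of Zhao and Tang can be improved on an open set of systems exactly when $r\le\rho(m)$. For $\alpha\le2$, a subquadratic exponent cannot be improved for any system with $Q\ne0$. Under the hypotheses of Theorem 3.1(iii), the worst-case R-order is $(h^\nu\hat h)^{1/(\nu+1)}$ whenever this number exceeds one.

The results concern full steps and the worst admissible residuals. A particular linear solver or a line search may avoid the sequences constructed here. Structured classes, such as systems of constant rank, may lie in the exceptional null sets. When $\beta^{\nu+2}>\theta$, Theorem 3.1 gives only two-sided bounds, and we have not treated the borderline case $q=1$ or the R-order of nonelliptic systems with $\alpha>2$ and $\alpha+\theta\ge3$.

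## References

1. J. F. Adams, Vector fields on spheres, *Ann. Math.*, **75** (1962), 603–632.
2. J. F. Adams, P. D. Lax, R. S. Phillips, On matrices whose real linear combinations are nonsingular, *Proc. Amer. Math. Soc.*, **16** (1965), 318–322.
3. M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming, P. T. Vuong, Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity, *Adv. Comput. Math.*, **45** (2019), 2771–2806.
4. R. Behling, A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, *Math. Program.*, **137** (2013), 155–165.
5. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Berlin: Springer, 1998.
6. H. Dan, N. Yamashita, M. Fukushima, Convergence properties of the inexact Levenberg-Marquardt method under local error bound conditions, *Optim. Methods Softw.*, **17** (2002), 605–626.
7. J. Y. Fan, J. Y. Pan, On the convergence rate of the inexact Levenberg-Marquardt method, *J. Ind. Manag. Optim.*, **7** (2011), 199–210.
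8. J. Y. Fan, Y. X. Yuan, On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption, *Computing*, **74** (2005), 23–39.
9. A. Fischer, P. K. Shukla, M. Wang, On the inexactness level of robust Levenberg-Marquardt methods, *Optimization*, **59** (2010), 273–287.
10. A. Griewank, Starlike domains of convergence for Newton's method at singularities, *Numer. Math.*, **35** (1980), 95–111.
11. A. F. Izmailov, A. S. Kurennoy, M. V. Solodov, Critical solutions of nonlinear equations: local attraction for Newton-type methods, *Math. Program.*, **167** (2018), 355–379.
12. Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, *Math. Program.*, **213** (2025), 151–199.
13. B. Symoens, M. Rahimi, M. Ahookhosh, Inexact Levenberg-Marquardt methods under Hölder metric subregularity, arXiv:2507.16461, 2025.
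14. H. Y. Wang, J. Y. Fan, Convergence properties of inexact Levenberg-Marquardt method under Hölderian local error bound, *J. Ind. Manag. Optim.*, **17** (2021), 2265–2275.
15. N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg-Marquardt method, *Computing Suppl.*, **15** (2001), 239–249.
16. L. Zhao, J. Tang, Convergence properties of a family of inexact Levenberg-Marquardt methods, *AIMS Math.*, **8** (2023), 18649–18664.
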